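\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Optimal Berry-Esseen bounds for diversity indices]
{Optimal Berry-Esseen bounds for estimators of diversity indices and entropy, uniform over all distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Berry-Esseen bound with an absolute constant for the plug-in estimator of a diversity index $\sum_j g(p_j)$, standardized by its mean and variance. The bound holds for every continuously differentiable $g$, every sample size and every distribution on a countable alphabet, including those for which the linear part of the estimator vanishes. When $g'$ is H\"older continuous, we replace a recent bound of Yu and Miao by its square, weaken its hypotheses, and show that the new order is optimal. Corresponding results are obtained for the plug-in, Miller-Madow and jackknife estimators of Shannon's entropy.
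\end{abstract}

\maketitle

\section{Introduction}
Many measures of the diversity of a population with proportions $p_1,p_2,\dots$ have the form $\sum_j g(p_j)$. Simpson's index, the power sums that define R\'enyi's entropy, and Shannon's entropy are the standard examples. They are usually estimated by substituting the sample proportions. On an infinite alphabet a few letters may be observed very often while most are observed rarely or never, and a normal approximation has to account for both kinds.

Grabchak and Zhang \cite{GZ} proved a central limit theorem for the plug-in estimator when $g'$ is $\beta$-H\"older continuous. For Shannon's entropy, normal limits were obtained by Paninski \cite{Pa} and Zhang and Zhang \cite{ZZ}, and for its bias-corrected estimators by Chen et al. \cite{CG}. Yu and Miao \cite{YM} added rates to these results. Their main theorem bounds the Kolmogorov distance by $(n^\gamma\sigma_n)^{-1/2}$, up to a constant. Here $\sigma_n^2/n$ is the variance of the linear part of the estimator, $\gamma=\beta-1/2$ if $\beta>1/2$, and $\gamma=\beta/2$ if $\beta\le 1/2$ and a summability condition holds.

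Two general methods are also relevant. The concentration inequalities of Chen and Shao \cite{CS} are the standard way to avoid the loss of a square root when a statistic is close to its linear part. In particular, for $\beta=1$ and a fixed distribution, the rate $n^{-1/2}$ is covered by the delta method bounds of Pinelis and Molzon \cite{PM}. This approach needs the linear part to dominate. The second method represents the letter counts as conditioned Poisson variables; see Morris \cite{Mo}, Quine and Robinson \cite{QR}, Klein et al. \cite{KLP} and, most recently, Mirakhmedov \cite{Mi}. It allows a vanishing linear part, but these results need $\max_jp_j\to0$, which excludes every fixed distribution \cite[Remark 3.2]{Mi}. For the number of distinct letters in the sample, Hwang and Janson \cite{HJ} obtained a local limit theorem that is uniform over all distributions. Frequent letters contribute almost nothing to the variance of that statistic, whereas they may carry all the variance of a diversity index.

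In this paper we give one bound that needs neither a dominant linear part nor small probabilities. From the same estimate we obtain the order $(n^\gamma\sigma_n)^{-1}$ in the setting of \cite{YM}, and we prove that this order is attained for every $\beta$ and every admissible size of $\sigma_n$. As in \cite{QR,Mi}, the proof starts from Bartlett's formula \cite{Bar}. The characteristic function of a frequent letter need not have Gaussian decay. We construct an integrable majorant for it, and combine the letters by Ball's form of the Brascamp-Lieb inequality \cite{Ba,BL}. The idea of applying that inequality to a product of characteristic functions comes from Ball \cite{Ba} and Rudelson and Vershynin \cite{RV}. Section 2 contains the results on diversity indices, Section 3 treats Shannon's entropy, and Section 4 gives the proofs.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The constants implied by $O$ and $\asymp$ may depend on fixed data. We write $\Phi$ for the standard normal distribution function and put
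$$
\Delta(W)=\sup_x|\pp(W\le x)-\Phi(x)|.
$$

\section{Diversity indices}
We begin with distributions that may change with the sample size. Let $X_{1,n},\dots,X_{n,n}$ be independent with common distribution $\mathbf P_n=\{p_{n,j},j\ge1\}$ on the alphabet $\{1,2,\dots\}$, where zero probabilities are allowed. Let $\hat p_{n,j}$ be the proportion of the sample equal to $j$. In this section $g:[0,1]\to\rr$ is continuously differentiable and $g(0)=0$; the latter is necessary for the following series to converge. Define
$$
\theta_n=\sum_j g(p_{n,j}),\qquad \hat\theta_n=\sum_j g(\hat p_{n,j}),\qquad \tau_n^2=\Var\hat\theta_n .
$$
Our bounds involve the modulus of continuity of $g'$ at a single scale:
$$
\omega(h)=\sup_{|x-y|\le h}|g'(x)-g'(y)|,\qquad
h_n=\frac{\sqrt{1+np_n^*}}{n}\le\sqrt{\frac2n},
$$
where $p_n^*=\max_jp_{n,j}$. We say that $g'$ is $\beta$-H\"older continuous with constant $M$ if $\omega(h)\le Mh^\beta$ for all $h>0$, where $\beta\in(0,1]$.

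\begin{thm}\label{thm1}
For every $n$ and every $\mathbf P_n$ with $\tau_n>0$,
\begin{equation}\label{main}
\Delta\left(\frac{\hat\theta_n-\ee\hat\theta_n}{\tau_n}\right)\le \frac{C\,h_n\,\omega(h_n)}{\tau_n}.
\end{equation}
If moreover $g$ is twice continuously differentiable on $(0,1)$, with $|g'(x)|\le M$ and $x|g''(x)|\le M$, then the right side can be replaced by $CM/(n\tau_n)$.
\end{thm}

Next we use the normalization of \cite{GZ,YM}. Let
$$
\sigma_n^2=\sum_jp_{n,j}\,g'(p_{n,j})^2-\Big(\sum_jp_{n,j}\,g'(p_{n,j})\Big)^2,
$$
and, when $\sigma_n>0$, let
$$
W_n=\frac{\sqrt n}{\sigma_n}(\hat\theta_n-\theta_n),\qquad \mu_n=\ee W_n .
$$

\begin{thm}\label{thm2}
Suppose that $\sigma_n>0$. Then $|\sqrt n\,\tau_n-\sigma_n|\le C\omega(h_n)$, and
\begin{equation}\label{two}
\Delta(W_n-\mu_n)\le\frac{C\omega(h_n)}{\sigma_n},\qquad
\left|\Delta(W_n)-\Big(2\Phi\Big(\frac{|\mu_n|}2\Big)-1\Big)\right|\le\frac{C\omega(h_n)}{\sigma_n}.
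\end{equation}
If $g'$ is $\beta$-H\"older continuous with constant $M$, then for every $\eta\in[(1+\beta)/2,1]$,
\begin{equation}\label{holder}
\Delta(W_n)\le\frac{CM}{n^{\beta+1/2-\eta}\,\sigma_n}\sum_jp_{n,j}^{\eta}.
\end{equation}
\end{thm}

\begin{rem}
Theorem 2.1 of \cite{YM} gives $\Delta(W_n)=O((n^\gamma\sigma_n)^{-1/2})$ in two cases. In the first, $\beta>1/2$ and $\gamma=\beta-1/2$. In the second, $\beta\le1/2$, $\gamma=\beta/2$ and $\sup_n\sum_jp_{n,j}^{(1+\beta)/2}<\infty$. These are the endpoints $\eta=1$ and $\eta=(1+\beta)/2$ of \eqref{holder}, and in both we obtain
$$
\Delta(W_n)=O\left(\frac1{n^{\gamma}\sigma_n}\right).
$$
In addition, \eqref{two} shows that when $\omega(h_n)/\sigma_n\to0$, the variable $W_n$ is asymptotically standard normal if and only if $\mu_n\to0$.
\end{rem}

The dependence of \eqref{holder} on $n$ and on $\sigma_n$ cannot be improved.

\begin{thm}\label{thm3}
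Let $\beta\in(0,1]$ and $\eta\in[(1+\beta)/2,1]$, and suppose that $\gamma=\beta+1/2-\eta>0$. There is a function $g$ with $\beta$-H\"older continuous derivative that has the following property. For every sequence $u_n\in(0,1]$ with $n^\gamma u_n\to\infty$, there are distributions $\mathbf P_n$ such that
$$
\sup_n\sum_jp_{n,j}^\eta<\infty,\qquad \sigma_n\asymp u_n,\qquad
\liminf_{n\to\infty}n^\gamma\sigma_n\Delta(W_n)>0 .
$$
\end{thm}

For a fixed distribution we also find the exact tail condition for the central limit theorem.

\begin{cor}\label{cor}
Let $\mathbf P_n=\{p_j,j\ge1\}$ be independent of $n$, with $p_1\ge p_2\ge\cdots$ and $\sigma_n=\sigma>0$. Let $g'$ be $\beta$-H\"older continuous. Then $\Delta(W_n)\to0$ if
\begin{enumerate}[$(1)$]
\item $\beta\ge1/2$, or
\item $\beta<1/2$ and $p_j=o(j^{-2/(1+2\beta)})$.
\end{enumerate}
For $g(x)=x^{1+\beta}$ with $\beta<1/2$, the condition in $(2)$ is also necessary.
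\end{cor}

By comparison, the condition imposed in \cite{GZ,YM} for $\beta\le1/2$ forces $p_j=o(j^{-2/(1+\beta)})$. We close the section with three examples.

\begin{exa}
For Simpson's index, $g(x)=x^2$ and $n^2\hat\theta_n=n+2\sum_{k<l}I_{\{X_{k,n}=X_{l,n}\}}$. The variance formula for $U$-statistics gives
$$
\tau_n^2=\frac{n-1}{n^3}\big((n-2)\sigma_n^2+2\theta_n(1-\theta_n)\big).
$$
Hence, for $n\ge3$ and $p_n^*<1$,
$$
\Delta\left(\frac{\hat\theta_n-\ee\hat\theta_n}{\tau_n}\right)\le
\frac{C(p_n^*+1/n)}{\sqrt{n\sigma_n^2+\theta_n(1-\theta_n)}} .
$$
This is $O(n^{-1/2})$ for a fixed distribution with $\sigma>0$. For the uniform distribution on $K\ge2$ letters we have $\sigma_n=0$, and the bound is $C(K^{-1/2}+K^{1/2}/n)$.
\end{exa}

\begin{exa}
Take $g(x)=x^2$ and $p_{n,1}=1-p_{n,2}=(1+n^{-\lambda})/2$ with $0<\lambda<1/2$, as in \cite[Example 2.1]{YM}. Theorem \ref{thm2} and the proof of Theorem \ref{thm3} give $\Delta(W_n)\asymp n^{-(1/2-\lambda)}$. Theorem 2.1 of \cite{YM} gives the exponent $1/4-\lambda/2$. (The exponent $1/2-\lambda/2$ displayed in that example is incompatible with our lower bound and appears to be a misprint.)
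\end{exa}

\begin{exa}
The order of \eqref{main} is attained for every $\beta$. Let $g(x)=x^2+(x-3/4)_+^{1+\beta}$ and $\mathbf P_n=\{3/4,1/4\}$. Then $\tau_n\asymp n^{-1/2}$, and \eqref{main} is $O(n^{-\beta/2})$. By strict convexity and the classical Berry-Esseen theorem,
$$
\pp(\hat\theta_n\le\theta_n)=\pp(1/4\le\hat p_{n,1}\le3/4)=1/2+O(n^{-1/2}).
$$
On the other hand, $\ee\hat\theta_n-\theta_n\ge\ee(\hat p_{n,1}-3/4)_+^{1+\beta}\asymp n^{-(1+\beta)/2}$. So the left side of \eqref{main} has exact order $n^{-\beta/2}$ when $\beta<1$. The same is true for $\beta=1$, because $\hat\theta_n$ has an atom of mass at least $cn^{-1/2}$.
\end{exa}

\section{Shannon's entropy and bias corrections}
The function $-x\ln x$ is not differentiable at zero, but our method still applies. Let $X_1,\dots,X_n$, $n\ge2$, be a sample from $\mathbf P=\{p_j,j\ge1\}$, with sample proportions $\hat p_j$. Put $H=-\sum_jp_j\ln p_j$. The plug-in, Miller-Madow and jackknife estimators are
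$$
\hat H_n=-\sum_j\hat p_j\ln\hat p_j,\qquad \hat H_{MM}=\hat H_n+\frac{\hat m-1}{2n},
$$
$$
\hat H_{JK}=n\hat H_n-\frac{n-1}n\sum_{k=1}^n\hat H_n^{(k)}.
$$
Here $\hat m$ counts the distinct letters in the sample, and $\hat H_n^{(k)}$ is the plug-in estimator with $X_k$ left out. Let $\tilde H_n$ be any one of the three estimators, and let $\tau_n^2=\Var\tilde H_n$. We call $\mathbf P$ nonuniform if two of its positive probabilities differ.

\begin{thm}\label{thmH1}
For every $n\ge2$ and every $\mathbf P$ with $\tau_n>0$,
\begin{equation}\label{ent}
\Delta\left(\frac{\tilde H_n-\ee\tilde H_n}{\tau_n}\right)\le\frac{C\ln(2+n\max_jp_j)}{n\tau_n}.
\end{equation}
For a fixed nonuniform $\mathbf P$ the left side is $O(n^{-1/2}\ln n)$, even if $H=\infty$. It is $O(n^{-1/2})$ if in addition $\sum_jp_j|\ln p_j|^3<\infty$.
\end{thm}

\begin{rem}
The logarithm in \eqref{ent} is needed. For $\mathbf P=\{1-1/n,1/n\}$ the plug-in estimator has $n\tau_n\ge c\ln n$, and it vanishes with probability at least $1/4$.
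\end{rem}

When the estimator is centered at $H$, its bias enters the bound. Define
$$
b_n=\sum_jp_j\ln\Big(1+\frac1{np_j}\Big).
$$

\begin{thm}\label{thmH2}
Let $\mathbf P$ be fixed and nonuniform, and suppose that $b_n=O(n^{-1/2-\delta})$ for some $0<\delta<1/2$. Then $\sigma^2=\Var(\ln p_{X_1})$ is finite and
$$
\Delta\left(\frac{\sqrt n}{\sigma}(\tilde H_n-H)\right)=O(n^{-\delta}).
$$
If $p_j$ is proportional to $j^{-2/(1-2\delta)}$, then the hypothesis holds and the order $n^{-\delta}$ is exact for $\hat H_n$.
\end{thm}

\begin{rem}
Theorems 3.1--3.3 of \cite{YM} assume that, for some $K(n)\le n^{1/2-\delta}$, the sum $\sum_{j\ge K(n)}p_j(\ln n+|\ln p_j|)$ is $O(n^{-1/2-\delta})$. This implies our hypothesis, because
$$
b_n\le \frac{K(n)}n+\sum_{j\ge K(n)}p_j\ln\frac2{p_j}.
$$
Thus the rate $n^{-\delta/2}$ of \cite{YM} improves to $n^{-\delta}$. The additional assumption and the additional error term used there for the jackknife are not needed.
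\end{rem}

\section{Proofs of the main results}
All the upper bounds follow from Proposition \ref{prop} below, for which we need five lemmas. The first is classical.

\begin{lem}[{\cite[Chapter V]{Pe}}]\label{lem1}
For every random variable $W$ and every $T>0$,
$$
\Delta(W)\le C\int_{-T}^T\big|\ee e^{\ii tW}-e^{-t^2/2}\big|\frac{dt}{|t|}+\frac CT .
$$
Suppose that $W$ has variance one and is a finite sum of independent centered variables whose third absolute moments add up to at most $\ell$. Then $|\ee e^{\ii tW}-e^{-t^2/2}|\le16\ell|t|^3e^{-t^2/3}$ for $|t|\le1/(4\ell)$.
\end{lem}

\begin{lem}\label{lem2}
Let $y_j$ be finitely many linear forms on $\rr^2$ with $\sum_jy_j(x)^2\ge|x|^2/2$. Let $F_j$ be measurable functions with $0\le F_j(y)\le(1+c_1y^2)^{-1/2}$ and $\int_\rr F_j\le C_1$, where $c_1,C_1>0$. Then $\int_{\rr^2}\prod_jF_j(y_j(x))\,dx$ is bounded in terms of $c_1$ and $C_1$ only.
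\end{lem}

\begin{proof}
We discard the forms that vanish identically and make a linear change of variables with Jacobian at most $2$. We may then assume that $\sum_jy_j(x)^2=|x|^2$. Write $y_j(x)=\sqrt{\nu_j}\langle x,e_j\rangle$ with unit vectors $e_j$, so that $0<\nu_j\le1$ and $\sum_j\nu_j=2$. In this situation the geometric Brascamp-Lieb inequality \cite{Ba} states that
$$
\int_{\rr^2}\prod_jf_j(\langle x,e_j\rangle)^{\nu_j}dx\le\prod_j\Big(\int_\rr f_j\Big)^{\nu_j}
$$
for all integrable $f_j\ge0$. Take $f_j(y)=F_j(\sqrt{\nu_j}\,y)^{1/\nu_j}$. If $\nu_j\le1/2$, Bernoulli's inequality gives $f_j(y)\le(1+c_1y^2/2)^{-1}$. If $\nu_j>1/2$, then $\int f_j\le\sqrt2\,C_1$ because $F_j\le1$.
\end{proof}

In the next three lemmas $Y$ is a Poisson variable with mean $\lambda>0$, and
$$
U=Y-\lambda,\qquad \pi_k=\pp(Y=k),\qquad d=\sqrt{1+\lambda},\qquad z_k=1+\frac{|k-\lambda|}d .
$$
For a function $f$ on the nonnegative integers, let $\nabla f(k)=f(k+1)-f(k)$. We use the standard relations
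$$
\ee Uf(Y)=\lambda\ee\nabla f(Y),\qquad \Var f(Y)\le\lambda\ee(\nabla f(Y))^2,\qquad \max_k\pi_k\le C/d .
$$
We also use $\ee|U|^m\le C_m\lambda d^{m-2}$ for $m\ge2$, which implies that each moment of $z_Y$ is bounded uniformly in $\lambda$. By Rosenthal's inequality, these moment bounds hold for a binomial variable with mean $\lambda$ as well.

\begin{defn}
A real function $f$ on the nonnegative integers is \emph{$(\lambda,D)$-regular} if $|\nabla^2f|\le D$ and
$$
|\nabla f(k)-\nabla f(l)|\le\frac Dd\Big(1+\frac{|k-l|}d\Big)^2\qquad\text{for all } k\ge0,\ l\ge\lambda/2 .
$$
\end{defn}

Regularity is preserved when an affine function is added to $f$ or when $D$ is increased.

\begin{lem}\label{lem3}
If $|\nabla^2f(k)|\le D/(k+1)$ for all $k$, then $f$ is $(\lambda,CD)$-regular for every $\lambda>0$.
\end{lem}

\begin{proof}
Let $l\ge\lambda/2$. If $k\ge l/2$, then $1+\min\{k,l\}\ge d^2/4$, so $|\nabla f(k)-\nabla f(l)|\le4D|k-l|/d^2$. If $k<l/2$, then $l\ge1$ and $d^2\le3l$, so
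\[
|\nabla f(k)-\nabla f(l)|\le D\sum_{m=1}^l\frac1m\le2D\sqrt l\le CD\frac{(k-l)^2}{d^3}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem4}
Let $r$ be $(\lambda,1)$-regular with $\ee r(Y)=\ee Ur(Y)=0$, and put $\rho^2=\ee r(Y)^2$. Then
\begin{equation}\label{env}
|\nabla r(k)|\le Cz_k^2/d,\qquad |r(k)|\le Cz_k^3,\qquad \rho^2\le C\lambda/d^2,
\end{equation}
and
\begin{equation}\label{rev}
\ee|r(Y)|^3\le C\rho^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $l_0=\lceil\lambda\rceil$. Regularity gives $|\nabla r(k)-\nabla r(l_0)|\le4z_k^2/d$. Since $\ee\nabla r(Y)=0$, averaging over $k$ gives $|\nabla r(l_0)|\le C/d$, and the first bound in \eqref{env} follows. Summing it, we get $|r(k)-r(l_0)|\le Cz_k^3$, and a second averaging gives $|r(l_0)|\le C$. Finally, $\rho^2\le\lambda\ee(\nabla r(Y))^2\le C\lambda/d^2$.

To prove \eqref{rev}, fix an absolute constant $K\ge1$ such that $|r(k)|\le K$ for $|k-\lambda|\le4d$. Consider either side of $\lambda$. If $|r|$ exceeds $K$ somewhere on that side, let $l$ be the point nearest to $\lambda$ at which it does. Let $\mathcal T$ consist of $l$ and the nonnegative integers beyond it. Outside these at most two tails we have $|r|^3\le Kr^2$, so it suffices to show that $\sum_{k\in\mathcal T}|r(k)|^3\pi_k\le C\rho^2$.

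Suppose first that $l\ge\lambda/2$. The $\lceil d\rceil+1$ integers that follow $l$ in the direction of $\lambda$ are within $3d$ of $l$, and $|r|\le K$ at each of them. The $\lceil d\rceil$ increments of $r$ between them have an average of modulus at most $2K/d$, and each differs from $\nabla r(l)$ by at most $16/d$. Hence $|\nabla r(l)|\le C/d$, and regularity yields
\begin{equation}\label{near}
|r(k)-r(l)|\le C\frac{|k-l|}d\Big(1+\frac{|k-l|}d\Big)^2,\qquad k\ge0 .
\end{equation}
Taking for $k$ the neighbor of $l$ in the direction of $\lambda$, we see that $|r(l)|\le C$. Since $\pi_{k+1}/\pi_k=\lambda/(k+1)$ and $|l-\lambda|>4d$, we have $\pi_k\le\pi_le^{-|k-l|/d}$ on $\mathcal T$. Therefore $\sum_{\mathcal T}|r(k)|^3\pi_k\le Cd\pi_l$. By \eqref{near} again, $|r(k)|\ge1/2$ for at least $cd$ integers $k$ between $l$ and $\lambda$, including $l$, and $\pi_k\ge\pi_l$ for these. So $\rho^2\ge cd\pi_l$, as required.

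Suppose now that $l<\lambda/2$. We have $|r(l+1)|,|r(l+2)|\le K$ and $|\nabla^2r|\le1$, so $|r(k)|\le C(1+l-k)^2$ for $k\le l$. Also $\pi_k\le2^{k-l}\pi_l$ for these $k$. Thus $\sum_{\mathcal T}|r(k)|^3\pi_k\le C\pi_l\le C\rho^2$.
\end{proof}

The last lemma estimates the effect of replacing $r(Y)$ by an independent normal variable, while $U$ is left unchanged.

\begin{lem}\label{lem5}
Let $r$ be as in Lemma \ref{lem4}, and put
$$
\psi(t,w)=\ee e^{\ii tr(Y)+\ii wU},\qquad \tilde\psi(t,w)=e^{-t^2\rho^2/2}\,\ee e^{\ii wU}.
$$
For all real $t$ and $w$,
\begin{equation}\label{loc}
|\psi-\tilde\psi|\le C|t|(\lambda w^2+t^2\rho^2).
\end{equation}
There are absolute constants $\epsilon\in(0,1/2]$ and $c_1>0$, and a function $F$ with $0\le F(y)\le(1+c_1y^2)^{-1/2}$ and $\int_\rr F\le C$, such that
\begin{equation}\label{maj}
|\tilde\psi|+\frac{\epsilon}{|t|}|\psi-\tilde\psi|\le F(\sqrt\lambda\,w)\,e^{-c_1t^2\rho^2}
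\qquad\text{for } 0<|t|\le1,\ |w|\le4 .
\end{equation}
\end{lem}

\begin{proof}
Inside expectations we write $r$ for $r(Y)$. Lemma \ref{lem4} gives $\ee U^2|r|\le C\lambda$ and
$$
\ee r^2|U|\le(\ee|r|^3)^{1/2}(\ee U^2|r|)^{1/2}\le C\rho\sqrt\lambda .
$$
The variables $r$, $Ur$ and $r^2-\rho^2$ are centered, so Taylor's formula for $e^{\ii wU}$ gives
\begin{equation}\label{three}
\begin{gathered}
|\ee re^{\ii wU}|\le C\lambda w^2,\qquad |\ee Ure^{\ii wU}|\le C\lambda|w|,\\
|\ee(r^2-\rho^2)e^{\ii wU}|\le C\rho\sqrt\lambda\,|w| .
\end{gathered}
\end{equation}
The difference $e^{\ii tr}-e^{-t^2\rho^2/2}$ is within $C|t|^3(|r|^3+\rho^3)$ of $\ii tr-t^2(r^2-\rho^2)/2$. By \eqref{rev} and \eqref{three},
$$
|\psi-\tilde\psi|\le C\big(|t|\lambda w^2+t^2\rho\sqrt\lambda\,|w|+|t|^3\rho^2\big),
$$
which proves \eqref{loc}.

Now let $0<|t|\le1$ and $|w|\le4$, and put $y=\sqrt\lambda\,w$ and $q=y^2+t^2\rho^2$. Since $|\ee e^{\ii wU}|=e^{-\lambda(1-\cos w)}$, we can fix $c_1>0$ such that
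\begin{equation}\label{gauss}
|\tilde\psi|\le e^{-2c_1q}.
\end{equation}
If $|y|\le1$, then $q\le C$. For small $\epsilon$, the left side of \eqref{maj} is then at most $e^{-2c_1q}+C\epsilon q\le e^{-c_1q}$.

It remains to consider $y$ in $E=\{1<|y|\le4\sqrt\lambda\}$. We may assume that $\lambda>1/16$, since otherwise $E$ is empty. Let $\zeta$ be a complex function with $|\zeta(k)|\le Cz_k^8$ and $|\nabla\zeta(k)|\le Cz_k^8/d$, and put $\hat\zeta(w)=\ee\zeta(Y)e^{\ii wY}$. Summation by parts gives $(1-e^{\ii w})\hat\zeta(w)=\sum_{k\ge0}A_ke^{\ii wk}$, where
$$
A_k=\pi_{k-1}\nabla\zeta(k-1)+(1-k/\lambda)\pi_k\zeta(k)
$$
and the first term is absent for $k=0$. As $|1-k/\lambda|\le17z_k/d$ and $\pi_k\le C/d$, we have $\sum_k|A_k|\le C/d$ and $\sum_k|A_k|^2\le C/d^3$. Also $|1-e^{\ii w}|\ge c|w|$. The bound on the first sum gives $|\hat\zeta(w)|\le C/|y|$. The bound on the second, with the Cauchy-Schwarz inequality and Parseval's identity, gives
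$$
\int_E|\hat\zeta(y/\sqrt\lambda)|\,dy\le C\Big(\lambda^{3/2}\int_{-4}^4w^2|\hat\zeta(w)|^2dw\Big)^{1/2}\le C .
$$
By \eqref{env}, these estimates apply to $\zeta=r$ and to $\zeta_u=r^2e^{\ii ur}$ for $|u|\le1$. Define
$$
G(y)=|\hat r(w)|+\int_{-1}^1|\hat\zeta_u(w)|\,du+\rho^2|\ee e^{\ii wU}|\qquad\text{for } y\in E,
$$
and $G=0$ elsewhere. Then $G$ does not depend on $t$, $G(y)\le C/|y|$, and $\int G\le C$. The identity $e^{\ii tr}-1=\ii tr-\int_0^t(t-u)\zeta_u\,du$ shows that $|\psi-\tilde\psi|\le|t|G(y)$ on $E$.

Since $t^2\rho^2\le C$, inequality \eqref{maj} holds with $F(y)=e^{-c_1y^2}+C\epsilon G(y)$. Finally, $e^{-c_1y^2}\le(1+2c_1y^2)^{-1/2}$, and
$$
(1+c_1y^2)^{-1/2}-(1+2c_1y^2)^{-1/2}\ge c/|y|\qquad\text{for } |y|\ge1 .
$$
Hence $F(y)\le(1+c_1y^2)^{-1/2}$ when $\epsilon$ is small enough.
\end{proof}

We now fix $n$ and a distribution $\{p_j\}$, and omit the letters with $p_j=0$. Let $N_j$ be the count of letter $j$ in a sample $X_1,\dots,X_n$. Let $Y_j$ be independent Poisson variables with means $\lambda_j=np_j$, and put $U_j=Y_j-\lambda_j$ and $d_j=\sqrt{1+\lambda_j}$. For a function $f$ with $f(0)=0$ and bounded second differences, define
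\begin{gather*}
S=\sum_jf(N_j),\qquad \Lambda=\sum_j\ee f(Y_j),\\
a_j=\ee\nabla f(Y_j),\qquad \alpha_j=a_j-\sum_lp_la_l,\\
r_j(k)=f(k)-\ee f(Y_j)-a_j(k-\lambda_j),\qquad \rho_j^2=\ee r_j(Y_j)^2,\\
s^2=\sum_j(\lambda_j\alpha_j^2+\rho_j^2).
\end{gather*}
The $a_j$ are bounded, and $\ee|f(Y_j)|$, $\ee f(Y_j)^2$ and $\ee|U_j|$ are $O(\lambda_j)$. So these series converge absolutely, $\sum_j(|U_j|+|r_j(Y_j)|)$ is integrable, and $\sum_j|r_j(N_j)|$ is bounded. We have $\ee r_j(Y_j)=\ee U_jr_j(Y_j)=0$ and $\sum_j\lambda_j\alpha_j=0$. Moreover,
\begin{equation}\label{dec}
S-\Lambda=L+\sum_jr_j(N_j),\qquad L=\sum_j\alpha_j(N_j-\lambda_j)=\sum_{k=1}^n\alpha_{X_k}.
\end{equation}
In particular, $S$ is constant if $s=0$. If $s>0$, we put
$$
\kappa_j=p_j+\frac{\lambda_j\alpha_j^2+\rho_j^2}{s^2},\qquad\text{so that}\quad\sum_j\kappa_j=2 .
$$

\begin{prop}\label{prop}
Suppose that $f(0)=0$ and that $f$ is $(\lambda_j,D)$-regular for every $j$. Then
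\begin{equation}\label{mom}
|\ee S-\Lambda|\le CD,\qquad \big|\sqrt{\Var S}-s\big|\le CD .
\end{equation}
If $s>0$ and $B=D+\sum_j\kappa_j|\alpha_j|$, then for every $u>0$,
\begin{equation}\label{gen}
\Delta\left(\frac{S-\ee S}u\right)\le C\,\frac{B+|u-s|}u .
\end{equation}
\end{prop}

\begin{proof}
We may assume that $s>0$, and hence that $D>0$. The sequence $\mathbf N=(N_j)$ has the law of $\mathbf Y=(Y_j)$ conditioned on $\sum_jY_j=n$. For $\Psi(\mathbf Y)$ integrable, Fourier inversion gives Bartlett's formula
\begin{equation}\label{bart}
\ee\Psi(\mathbf N)=Q_n\int_{-\pi}^\pi\ee\Big(\Psi(\mathbf Y)e^{\ii v\sum_jU_j}\Big)dv,
\end{equation}
where $Q_n=n!\,e^n/(2\pi n^n)\le C\sqrt n$.

\smallskip
\emph{Step 1: the mean and the variance.} Let $I=\{j:p_j\le1/4\}$, and let $j\ne l$ belong to $I$. When $\Psi$ depends only on the coordinate $j$, or only on $j$ and $l$, the other coordinates contribute to \eqref{bart} a factor of modulus at most $e^{-cnv^2}$. Applying \eqref{three} to $r_j/D$ and $r_l/D$ and integrating, we obtain
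\begin{align*}
|\ee r_j(N_j)|&\le CDp_j, & |\ee r_j(N_j)r_l(N_l)|&\le CD^2p_jp_l,\\
|\ee r_j(N_j)^2-\rho_j^2|&\le CD\rho_j\sqrt{p_j}, & |\ee(N_j-\lambda_j)r_j(N_j)|&\le CD\sqrt{\lambda_jp_j}.
\end{align*}
There are at most three letters outside $I$. For each of them \eqref{env} gives $\rho_j\le CD$ and $\|r_j(N_j)\|_2\le CD$. Since $\ee L=0$, the first bound in \eqref{mom} follows.

Let $R=\sum_{j\in I}r_j(N_j)$. We have $\ee L^2=\sum_j\lambda_j\alpha_j^2$ and, for $j\in I$, $\ee(L\mid N_j)=\alpha_j(N_j-\lambda_j)/(1-p_j)$. Therefore
$$
|\ee(L+R)^2-s^2|\le CD\sum_j\sqrt{p_j}\big(\sqrt{\lambda_j}\,|\alpha_j|+\rho_j\big)+CD^2\le C(Ds+D^2).
$$
Considering the cases $s\ge D$ and $s<D$ separately, we get $|\,\|L+R\|_2-s|\le CD$. By \eqref{dec}, $\|S-\ee S-L-R\|_2\le CD$. This proves \eqref{mom}.

\smallskip
\emph{Step 2: comparison of two products.} Put $w_j=v+t\alpha_j$ and
$$
\psi_j=\ee e^{\ii tr_j(Y_j)+\ii w_jU_j},\qquad \tilde\psi_j=e^{-t^2\rho_j^2/2}\,\ee e^{\ii w_jU_j}.
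$$
We regard $q_j=\lambda_jw_j^2+t^2\rho_j^2$ as a quadratic form in $x=(st,\sqrt n\,v)$. It is nonnegative and has trace $\kappa_j$, so $q_j\le\kappa_j|x|^2$. Also $\sum_jq_j=|x|^2$, because $\sum_j\lambda_j\alpha_j=0$.

The letters with $|\alpha_j|>4B$ have total $\kappa$-weight at most $1/4$. Hence there is a finite set $J$ such that $|\alpha_j|\le4B$ for $j\in J$ and $\sum_{j\notin J}\kappa_j\le1/2$. It follows that
\begin{equation}\label{half}
\sum_{j\in J}q_j\ge|x|^2/2 .
\end{equation}
Let $T=\epsilon/(4B)$, $0<|t|\le T$ and $|v|\le\pi$. Then $|w_j|\le4$ for $j\in J$. We apply Lemma \ref{lem5} to $r_j/(4B)$, with $4Bt$ in place of $t$, and call the resulting majorant $F_j$. By \eqref{maj},
\begin{align*}
\Big|\prod_{j\in J}\psi_j-\prod_{j\in J}\tilde\psi_j\Big|
&\le\prod_{j\in J}\big(|\tilde\psi_j|+|\psi_j-\tilde\psi_j|\big)-\prod_{j\in J}|\tilde\psi_j|\\
&\le\frac{|t|}T\prod_{j\in J}\Big(|\tilde\psi_j|+\frac T{|t|}|\psi_j-\tilde\psi_j|\Big)\le\frac{|t|}T\,\Gamma(x),
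\end{align*}
where
$$
\Gamma(x)=\exp\Big(-c_1t^2\sum_{j\in J}\rho_j^2\Big)\prod_{j\in J}F_j\big(\sqrt{\lambda_j}\,w_j\big).
$$
The second inequality follows by expanding the products and using $|t|\le T$. In view of \eqref{half}, Lemma \ref{lem2} applies to the forms $\sqrt{\lambda_j}\,w_j$, $j\in J$, together with the form $t(\sum_J\rho_j^2)^{1/2}$ and the function $e^{-c_1y^2}$. It gives $\int_{\rr^2}\Gamma\le C$.

For the other letters, \eqref{loc}, \eqref{gauss} and \eqref{half} give
$$
\prod_{j\in J}|\tilde\psi_j|\cdot\Big|\prod_{j\notin J}\psi_j-\prod_{j\notin J}\tilde\psi_j\Big|
\le e^{-c_1|x|^2}\sum_{j\notin J}|\psi_j-\tilde\psi_j|\le CB|t|\,|x|^2e^{-c_1|x|^2}.
$$
All factors have modulus at most one, so
\begin{equation}\label{prod}
\Big|\prod_j\psi_j-\prod_j\tilde\psi_j\Big|\le CB|t|\big(\Gamma(x)+|x|^2e^{-c_1|x|^2}\big).
\end{equation}

\smallskip
\emph{Step 3: smoothing.} Let $Z$ be a centered normal variable with variance $\sum_j\rho_j^2$, independent of the sample. By \eqref{dec} and \eqref{bart},
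$$
\ee e^{\ii t(S-\Lambda)}-\ee e^{\ii t(L+Z)}=Q_n\int_{-\pi}^\pi\Big(\prod_j\psi_j-\prod_j\tilde\psi_j\Big)dv .
$$
Since $dx=s\sqrt n\,dt\,dv$, inequality \eqref{prod} yields
$$
\int_{-T}^T\big|\ee e^{\ii t(S-\Lambda)}-\ee e^{\ii t(L+Z)}\big|\frac{dt}{|t|}\le\frac{CB}s .
$$
The third absolute moments of the summands $\alpha_{X_k}$ of $L$ add up to $\sum_j\lambda_j|\alpha_j|^3\le Bs^2$. After splitting $Z$ into sufficiently many independent normal summands of equal variance, we can apply the second part of Lemma \ref{lem1} to $(L+Z)/s$ with $\ell=2B/s$. Note that $sT\le1/(4\ell)$. The first part of that lemma, with $sT$ in place of $T$, now gives
$$
\Delta\left(\frac{S-\Lambda}s\right)\le\frac{CB}s .
$$
If $|u-s|>u/2$, then \eqref{gen} is trivial. Otherwise it follows from the last display, from \eqref{mom}, and from the inequality $\sup_y|\Phi(by+a)-\Phi(y)|\le C(|a|+|b-1|)$ for $b>0$.
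\end{proof}

Below we write $\varphi(x)=x\ln x$, with $\varphi(0)=0$. For integers $k\ge0$,
\begin{equation}\label{phi}
0\le\nabla^2\varphi(k)=\int_0^1\!\!\int_0^1\frac{du\,dv}{k+u+v}\le\frac2{k+1}.
\end{equation}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
Extend $g$ to $[0,\infty)$ by setting $g'(x)=g'(1)$ for $x>1$, which does not change $\omega$. Take $p_j=p_{n,j}$ and $f(k)=g(k/n)$, so that $S=\hat\theta_n$. Write $\omega_n=\omega(h_n)$ and $d_*=nh_n=\max_jd_j$. We have
$$
n\nabla f(k)=\int_0^1g'\Big(\frac{k+u}n\Big)du,\qquad \omega\Big(\frac yn\Big)\le\Big(1+\frac y{d_*}\Big)\omega_n\quad\text{for } y\ge0 .
$$
Consequently $|\nabla^2f|\le\omega_n/n$ and $|\nabla f(k)-\nabla f(l)|\le(1+|k-l|/d_j)\omega_n/n$. Thus
\begin{equation}\label{reg}
f\ \text{is}\ (\lambda_j,d_j\omega_n/n)\text{-regular for every } j,
\end{equation}
and Proposition \ref{prop} applies with $D=h_n\omega_n$. Similarly,
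\begin{equation}\label{slope}
|na_j-g'(p_j)|\le\ee\,\omega\Big(\frac{|U_j|+1}n\Big)\le3\omega_n .
\end{equation}
Since $np_n^*\le d_*^2$, we have $\omega(p_n^*)\le2d_*\omega_n$. Hence $|\alpha_j|\le(6+2d_*)\omega_n/n\le8D$, and $B\le17D$. As $\tau_n>0$ implies $s>0$, we obtain \eqref{main} from \eqref{mom} and \eqref{gen} with $u=\tau_n$.

Under the additional assumption on $g$, \eqref{phi} gives
$$
|\nabla^2f(k)|\le\frac Mn\nabla^2\varphi(k)\le\frac{2M}{n(k+1)}.
$$
By Lemma \ref{lem3} we may take $D=CM/n$. Since $|\alpha_j|\le2M/n$, we have $B\le CM/n$, and we conclude as before.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
We keep the preceding notation, with $D=h_n\omega_n\le\omega_n\sqrt{2/n}$. By \eqref{reg} and \eqref{env}, $n\sum_j\rho_j^2\le C\omega_n^2$. We also have $ns^2=\Var(na_{X_1})+n\sum_j\rho_j^2$ and $\sigma_n^2=\Var g'(p_{X_1})$. So \eqref{slope} gives
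$$
|\sqrt n\,s-\sigma_n|\le C\omega_n .
$$
Together with \eqref{mom}, this proves the assertion about $\tau_n$. If $s=0$, it makes the first bound in \eqref{two} trivial. If $s>0$, that bound follows from \eqref{gen} with $u=\sigma_n/\sqrt n$. The second bound in \eqref{two} follows from the first, because $\sup_x|\Phi(x-\mu)-\Phi(x)|=2\Phi(|\mu|/2)-1$.

In the H\"older case we estimate the bias as in \cite{GZ,YM}. We have $\ee|N_j-\lambda_j|\le2\lambda_j$ and $\ee(N_j-\lambda_j)^2\le\lambda_j$. Taylor's formula and H\"older's inequality then give
\begin{equation}\label{bias1}
|\ee g(N_j/n)-g(p_j)|\le\frac{M\,\ee|N_j-\lambda_j|^{1+\beta}}{n^{1+\beta}}
\le\frac{2M}{n^{1+\beta}}\min\big\{\lambda_j,\lambda_j^{(1+\beta)/2}\big\}.
\end{equation}
Therefore
\begin{equation}\label{bias2}
|\mu_n|\le\frac{2M}{n^{\beta+1/2}\sigma_n}\sum_j\min\big\{\lambda_j,\lambda_j^{(1+\beta)/2}\big\}
\le\frac{2M}{n^{\beta+1/2-\eta}\sigma_n}\sum_jp_j^\eta .
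\end{equation}
By \eqref{two}, $\Delta(W_n)\le|\mu_n|+CMn^{-\beta/2}/\sigma_n$. Since $\beta+1/2-\eta\le\beta/2$ and $\sum_jp_j^\eta\ge1$, this proves \eqref{holder}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
It suffices to consider large $n$. Suppose first that $\beta<1$. Define $g$ by $g(0)=0$ and
$$
g'(x)=\operatorname{dist}\big(x,\{0\}\cup[1/4,1]\big)^\beta ,
$$
so that we may take $M=1$. Let $A=1/4$ if $\eta=1$. If $\eta<1$, let $A$ be a large constant, chosen below. Give mass $1/n$ to each of $\lfloor An^\eta\rfloor$ letters, mass $1/4-u_n^{1/\beta}/8$ to one further letter, and the remaining mass, which is at least $1/2$, to a last letter. Then $\sum_jp_{n,j}^\eta\le A+2$. The values of $g'$ at these three masses are $n^{-\beta}$, $8^{-\beta}u_n$ and $0$. Hence $cu_n^2\le\sigma_n^2\le u_n^2+n^{-2\beta}$, and $\sigma_n\asymp u_n$ because $\gamma\le\beta/2$.

Let $N$ be the count of a letter of mass $1/n$, and let $Y$ be Poisson with mean one. We have $g\ge0$, and $g(x)=x^{1+\beta}/(1+\beta)$ on $[0,1/8]$. Fatou's lemma gives
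$$
\liminf_{n\to\infty}n^{1+\beta}\big(\ee g(N/n)-g(1/n)\big)\ge\frac{\ee Y^{1+\beta}-1}{1+\beta}>0 .
$$
Using \eqref{bias1} for the two frequent letters, we find that $\sigma_n\mu_n\ge c_\beta An^{-\gamma}-4n^{-\beta/2}$ for large $n$, where $c_\beta>0$ depends only on $\beta$. By \eqref{bias2}, $\mu_n\to0$. Since $2\Phi(x/2)-1\ge x/3$ on $[0,1]$, it follows from \eqref{two} that
$$
\sigma_n\Delta(W_n)\ge\tfrac13c_\beta An^{-\gamma}-Cn^{-\beta/2}.
$$
If $\eta=1$, then $\gamma<\beta/2$ and the last term is negligible. If $\eta<1$, then $\gamma\le\beta/2$ and we choose $A>3C/c_\beta$.

Now let $\beta=1$, so that $\eta=1$ and $\gamma=1/2$. Take $g(x)=x^2$ and two letters with masses $p=1/2+u_n/4$ and $1-p$. Then $\sigma_n=u_n\sqrt{p(1-p)}$. If $V_n$ is the standardized count of the first letter, a direct computation gives
$$
W_n=V_n+\varepsilon_nV_n^2,\qquad \varepsilon_n=\frac{2\sqrt{p(1-p)}}{u_n\sqrt n}\to0 .
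$$
For $\varepsilon_n\le1/2$, the inequality $W_n\le1$ implies $V_n\le1-\varepsilon_n/2$. The classical Berry-Esseen theorem for $V_n$ therefore gives $\Delta(W_n)\ge c\varepsilon_n-Cn^{-1/2}$. Moreover $V_n$, and hence $W_n$, has an atom of mass at least $cn^{-1/2}$, so $n^{-1/2}\le C\Delta(W_n)$. Combining the two inequalities, we get $\Delta(W_n)\ge c\varepsilon_n\ge c/(\sqrt n\,\sigma_n)$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
By \eqref{two}, $\Delta(W_n)\to0$ if and only if $\mu_n\to0$. Put $\chi(x)=\min\{x,x^{(1+\beta)/2}\}$. For $\beta>1/2$ we use \eqref{bias2} with $\eta=1$. For $\beta=1/2$, dominated convergence gives $n^{-1}\sum_j\chi(np_j)\to0$, and we use the first inequality in \eqref{bias2}.

Let $\beta<1/2$, put $\eta=\beta+1/2$, and assume (2). Given $\varepsilon>0$, choose $j_0$ such that $p_j\le\varepsilon j^{-1/\eta}$ for $j>j_0$. Then
$$
\sum_j\chi(np_j)\le j_0n^{(1+\beta)/2}+(n\varepsilon)^\eta\int_0^\infty\chi(x^{-1/\eta})\,dx .
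$$
Since $(1+\beta)/2<\eta<1$, the integral is finite and the first term is $o(n^\eta)$. As $\varepsilon$ is arbitrary, \eqref{bias2} gives $\mu_n\to0$.

Conversely, let $g(x)=x^{1+\beta}$. Then $\sigma\mu_n=n^{-\eta}\sum_j(\ee N_j^{1+\beta}-\lambda_j^{1+\beta})$. Each term is nonnegative by Jensen's inequality, and is at least $\lambda_j-\lambda_j^{1+\beta}$ because $N_j$ is an integer. So $\mu_n\to0$ implies $\#\{j:1/4<np_j\le1/2\}=o(n^\eta)$. Summing over dyadic $n$, we get $\#\{j:p_j\ge x\}=o(x^{-\eta})$ as $x\to0$. Hence $p_j=o(j^{-1/\eta})$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmH1}}]
We first show that each of the three estimators has the form
\begin{equation}\label{rep}
n\tilde H_n=\varphi(n)-\xi(n)+\sum_jf(N_j),\qquad f=\xi-\varphi,
\end{equation}
where $\xi(0)=0$, $0\le\xi\le1$ and $|\nabla\xi(k)|\le1/(k+1)$. For $\hat H_n$ take $\xi=0$, and for $\hat H_{MM}$ take $\xi(k)=1/2$ for $k\ge1$. Deleting one occurrence of the letter $j$ reduces $\sum_l\varphi(N_l)$ by $\nabla\varphi(N_j-1)$. Therefore
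$$
n\hat H_{JK}=n\nabla\varphi(n-1)-\sum_{j:N_j\ge1}N_j\nabla\varphi(N_j-1).
$$
For $k\ge1$, the power series of the logarithm gives $k\nabla\varphi(k-1)=\varphi(k)+k-\xi(k)$ with
$$
\xi(k)=\sum_{m\ge0}\frac{k^{-m}}{(m+1)(m+2)}\in\Big[\frac12,\frac12+\frac1{2k}\Big].
$$
This proves \eqref{rep} for the jackknife.

By \eqref{phi}, $|\nabla^2f(k)|\le4/(k+1)$. By Lemma \ref{lem3}, Proposition \ref{prop} applies with $D=C$. Put $\ell_j=\ln(1+1/\lambda_j)$, and note that $\ell_j\ge d_j^{-2}$. We have
$$
|\nabla f(k)+1+\ln(k+1)|\le\frac2{k+1},\qquad \ee\frac1{Y_j+1}\le\min\Big\{1,\frac1{\lambda_j}\Big\}\le2\ell_j .
$$
Two applications of Jensen's inequality give $\ln\lambda_j\le\ee\ln(Y_j+1)\le\ln(1+\lambda_j)$. These estimates and \eqref{env} yield
\begin{equation}\label{est}
|a_j|\le3+\ln(1+\lambda_j),\qquad |a_j+1+\ln\lambda_j|\le5\ell_j,\qquad \rho_j^2\le C\lambda_j/d_j^2 .
\end{equation}
In particular $B\le C\ln(2+n\max_jp_j)$, and \eqref{ent} follows from \eqref{mom} and \eqref{gen} with $u=n\tau_n$.

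Now fix a nonuniform $\mathbf P$, and choose positive $p_j\ne p_l$. By \eqref{est}, $a_j-a_l\to\ln(p_l/p_j)$. Since $s^2\ge np_jp_l(a_j-a_l)^2$, we have $\liminf s^2/n>0$. By \eqref{mom}, $n\tau_n\ge s-C$, and this gives the rate $n^{-1/2}\ln n$.

Finally, \eqref{est} shows that $\kappa_j=O(p_j(1+\alpha_j^2))$ uniformly in $j$ for large $n$, and that $|a_j+1+\ln n|\le6\ln(2/p_j)$. If $\sum_jp_j|\ln p_j|^3<\infty$, then $\sum_jp_j|\alpha_j|^3$ is bounded in $n$. Hence $B=O(1)$, and \eqref{gen} gives the rate $n^{-1/2}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmH2}}]
For $x>0$,
$$
\ln^2(1+x)\le2\int_0^x\ln(1+y)\frac{dy}y\le2\sum_{m\ge0}\ln(1+2^{-m}x).
$$
Hence $\sum_jp_j\ell_j^2\le2\sum_{m\ge0}b_{2^mn}=O(n^{-1/2-\delta})$. Since $|\ln p_j|\le\ln n+\ell_j$, both $H$ and $\sigma$ are finite. By \eqref{est},
$$
\Big|\frac s{\sqrt n}-\sigma\Big|\le5\Big(\sum_jp_j\ell_j^2\Big)^{1/2}+C\sqrt{b_n}=O(n^{-1/4-\delta/2}).
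$$
We apply \eqref{gen} with $u=\sigma\sqrt n$ and $B=O(\ln n)$. Since $\delta<1/2$, this gives
\begin{equation}\label{cent}
\Delta\left(\frac{\sqrt n}\sigma(\tilde H_n-\ee\tilde H_n)\right)=O(n^{-1/4-\delta/2})=o(n^{-\delta}).
\end{equation}

It remains to estimate the bias. We have
\begin{equation}\label{hb}
n(H-\ee\hat H_n)=\sum_j\big(\ee\varphi(N_j)-\varphi(\lambda_j)\big),
\end{equation}
and each term is nonnegative by convexity. If $N_j'$ is binomial with parameters $n-1$ and $p_j$, the $j$th term equals $\lambda_j\ee\ln((N_j'+1)/\lambda_j)$, which is at most $\lambda_j\ell_j$ by Jensen's inequality. So $0\le H-\ee\hat H_n\le b_n$. Next, both $\xi(n)$ and $\sum_j\ee\xi(N_j)$ lie between $0$ and $\sum_j\min\{1,\lambda_j\}$, and this sum is at most $2nb_n$. By \eqref{rep}, $|\ee\tilde H_n-H|\le3b_n$. Together with \eqref{cent}, this proves the upper bound.

Let $p_j=Aj^{-a}$, where $a=2/(1-2\delta)$ and $A$ is the normalizing constant. The function $x\ln(1+1/x)$ is increasing and bounded, so
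$$
nb_n\le(An)^{1/a}\int_0^\infty x^{-a}\ln(1+x^a)\,dx=O(n^{1/2-\delta}).
$$
Since $\varphi(N_j)\ge0$, formula \eqref{hb} gives
$$
H-\ee\hat H_n\ge\ln2\sum_{j:\lambda_j\le1/2}p_j\asymp n^{-1/2-\delta}.
$$
Thus the mean of $\sqrt n(\hat H_n-H)/\sigma$ has exact order $n^{-\delta}$ in absolute value. By \eqref{cent}, the Kolmogorov distance has the same order.
\end{proof}

\end{document}
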